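\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\CY}{C(\Y)}
\newcommand{\DY}{\Delta(\Y)}
\newcommand{\cl}{\operatorname{cl}}
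\newcommand{\cco}{\overline{\operatorname{co}}\,}

\title{Characterizing Available Gambles One Stake at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gamble is available if the forecaster does not expect it to make a profit. Derr and Williamson showed that, for forecasts of elicitable or identifiable properties, the available gambles are the limits of gambles dominated by scaled regret gambles or calibration gambles. Their proof relies on the bipolar theorem, as does the shortest later argument we know of. How much of this machinery is needed? We give a one-page proof whose only imported result is that the probability distributions on a compact metrizable space form a compact set. We replace the level set of the forecast by finitely many slightly relaxed constraints and remove these one at a time, each by mixing two distributions. The argument yields uniform approximation and a formula for every stake. It also identifies the exact condition, left implicit in the original statements, under which the characterizations hold.
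\end{abstract}

\noindent\textbf{Keywords:} Available Gambles, Calibration, Regret, Property Elicitation, Elementary Proofs

\section{Introduction}

Regret and calibration are two standard ways of judging forecasts. \citet{derr2024} describe both as the earnings of a gambler who may play only \emph{available} gambles, those with non-positive expectation under every distribution compatible with the forecast. Their main result determines these gambles. Suppose that the forecast is a value $\gamma$ of a property with scoring function $\ell$. Then, up to closure, a gamble is available exactly if it lies below a scaled regret gamble $\beta(\ell_\gamma-\ell_c)$. For a property with identification function $\nu$, the same holds with the calibration gambles $\alpha\nu_\gamma$. Hence scaled regret and calibration are equally able to discredit a forecast.

Their proof first builds a correspondence between credal sets and cones of gambles, using support functions, polar sets and the bipolar theorem. It then verifies five axioms for each candidate cone and computes its polar. The argument of \citet[Theorem 2.2]{larsson2025} for a closely related statement is much shorter, but it too leaves the existence of the dominating gamble to the bipolar theorem. \textbf{Can the dominating gamble be constructed directly?}

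\paragraph{Warm-Up}
Let the outcome lie in $[0,1]$ and let the forecaster announce the mean $\gamma\in(0,1)$. For $z<\gamma<y$, there is a distribution on $\{z,y\}$ with mean $\gamma$. An available gamble $g$ has non-positive expectation under it, that is,
\[
\frac{g(y)}{y-\gamma}\le\frac{g(z)}{z-\gamma}.
\]
Choose a stake $\alpha$ between all the left-hand sides and all the right-hand sides. Since also $g(\gamma)\le0$, we get $g(x)\le\alpha(x-\gamma)$ for every $x$. This is in essence the argument of \citet[Theorem 1]{clerico2024coin}.

Two things stand between this example and the general case. A level set can be defined by infinitely many constraints, and the stake on a constraint may fail to be finite if no distribution satisfies that constraint strictly. One step removes both obstacles: \textbf{relax every constraint a little before passing to a finite subcover.} Every distribution in the level set satisfies the relaxed constraints strictly. The relaxation costs nothing, however large the stakes become, because it enters the final inequality with the favorable sign.

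\subsection{Paper Outline}
Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:char} contains the main results with their complete proofs, and Section~\ref{sec:scope} examines their hypotheses. We discuss earlier work in Section~\ref{sec:related}.

\paragraph{Contributions -- Section~\ref{sec:char}}
\begin{enumerate}
\item We prove both characterizations (Theorems~\ref{thm:elicit} and~\ref{thm:ident}) from one arithmetic lemma and one finite subcover. No separation, minimax or bipolar theorem is invoked, and there are no polars to compute or axioms to verify. The gambles approximating $g$ are simply $g-\epsilon$.
\item For finite outcome sets, the warm-up replaces the original appeal to a closedness theorem for Minkowski sums (Proposition~\ref{prop:finite}).
\end{enumerate}

\paragraph{Contributions -- Section~\ref{sec:scope}}
\begin{enumerate}
\item We determine exactly when the identities hold as originally written (Proposition~\ref{prop:scope}), and give versions for every closed, convex domain (Corollary~\ref{cor:domain}).
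\item The correspondence between credal sets and offers, which is the input of the original proof, comes out as a by-product (Appendix~\ref{app:offers}).
\end{enumerate}

\subsection{Clarification of Scope}

\paragraph{An Implicit Hypothesis}
The proofs in \citet[Sections 4.7 and 4.8]{derr2024} equate the level set of $\gamma$ with the set of \emph{all} distributions under which $\gamma$ minimizes the expected score, or under which $\nu_\gamma$ has mean zero. This is correct if the property is defined on all distributions and the scoring function is strictly consistent. Their definitions also admit smaller domains and non-strict scoring functions, and there the stated identities can fail (Examples~\ref{ex:domain} and~\ref{ex:strict}). We keep their hypotheses and prove the identities in every case in which they are true.

\paragraph{What Is Simpler}
We count the convex duality as part of the proof, since that is where the difficulty lies. Here it is reduced to taking the infimum of a set of ratios. The ingredients are classical and are credited in Section~\ref{sec:related}. We claim only their arrangement into a short proof of these theorems.

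\section{Formal Setup}
\label{sec:setup}
We use the setting of \citet{derr2024}. The outcome set $\Y$ is a non-empty compact metrizable space. A \emph{gamble} is an element of $\CY$, the space of continuous real functions on $\Y$, ordered pointwise. We write $\cl$ for closure in the weak topology on $\CY$, the coarsest topology in which $g\mapsto\int g\,d\mu$ is continuous for every finite signed Borel measure $\mu$. The set $\DY$ of Borel probability distributions carries the coarsest topology in which $\phi\mapsto\E_\phi[g]$ is continuous for every gamble $g$. The closed convex hull in $\DY$ is denoted by $\overline{\operatorname{co}}$. We import one textbook result.\footnote{For finite $\Y$ it is the Heine--Borel theorem, and for $\Y\subseteq\R$ it is Helly's selection theorem. The original proof cites the same result.}

\begin{fact}[Compactness; {\citealp[Theorem 15.11]{aliprantis2006}}]
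\label{fact:compact}
The space $\DY$ is compact.
\end{fact}

\begin{definition}[Availability and Constraints]
Let $\cR\subseteq\DY$ and $A\subseteq\CY$. We set
\begin{align*}
\G_\cR&\coloneqq\{g\in\CY\colon\E_\phi[g]\le0\text{ for all }\phi\in\cR\},\\
\cR[A]&\coloneqq\{\phi\in\cR\colon\E_\phi[h]\le0\text{ for all }h\in A\}.
\end{align*}
The gambles in $\G_\cR$ are \emph{available for} $\cR$. We call the elements of $A$ \emph{constraints}, and omit the braces when listing them.
\end{definition}

A \emph{property} is a map $\Gamma\colon\Q\to2^\V$, where $\Q\subseteq\DY$ is closed and convex and $\V$ is any set. The \emph{level set} of $\gamma\in\V$ is $\Gamma^{-1}(\gamma)\coloneqq\{\phi\in\Q\colon\gamma\in\Gamma(\phi)\}$.

\begin{definition}[Elicitability and Identifiability]
A family of gambles $\ell=(\ell_c)_{c\in\V}$ is a \emph{consistent scoring function} for $\Gamma$ if $\Gamma(\phi)\subseteq\operatorname{argmin}_{c\in\V}\E_\phi[\ell_c]$ for all $\phi\in\Q$. It is \emph{strictly} consistent if equality holds. Its \emph{superprediction set} is $\{f\in\CY\colon f\ge\ell_c\text{ for some }c\in\V\}$.

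A family of gambles $\nu=(\nu_c)_{c\in\V}$ is an \emph{identification function} for $\Gamma$ if $c\in\Gamma(\phi)\Leftrightarrow\E_\phi[\nu_c]=0$ for all $\phi\in\Q$ and $c\in\V$. The property is called \emph{elicitable} in the first case and \emph{identifiable} in the second.
\end{definition}

\section{Characterization of Available Gambles}
\label{sec:char}
Fix a forecast $\gamma\in\V$ with $\Gamma^{-1}(\gamma)\ne\emptyset$. We state the results first and prove them in the three subsections that follow.

\subsection{Regret and Calibration Gambles Dominate All Available Gambles}
Let $\cL_\gamma\coloneqq\{\ell_\gamma-\ell_c\colon c\in\V\}$ be the set of unscaled regret gambles. The level sets described by $\ell$ and by $\nu$ are
\[
\cP_{\ell_\gamma}\coloneqq\DY[\cL_\gamma],\qquad\cP_{\nu_\gamma}\coloneqq\DY[\nu_\gamma,-\nu_\gamma].
\]
Each contains $\Gamma^{-1}(\gamma)$ and is therefore non-empty.

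\begin{theorem}[Elicitable Properties]
\label{thm:elicit}
Let $\ell$ be a consistent scoring function for $\Gamma$ with convex superprediction set, and let
\[
\cH_{\ell_\gamma}\coloneqq\cl\{g\in\CY\colon g\le\beta(\ell_\gamma-\ell_c)\text{ for some }\beta\ge0,\ c\in\V\}.
\]
Then $\cH_{\ell_\gamma}=\G_{\cP_{\ell_\gamma}}$. Consequently,
\[
\cH_{\ell_\gamma}=\G_{\Gamma^{-1}(\gamma)}
\]
whenever $\cco\Gamma^{-1}(\gamma)=\cP_{\ell_\gamma}$, in particular if $\Q=\DY$ and $\ell$ is strictly consistent.
\end{theorem}

\begin{theorem}[Identifiable Properties]
\label{thm:ident}
Let $\nu$ be an identification function for $\Gamma$, and let
\[
\cH_{\nu_\gamma}\coloneqq\cl\{g\in\CY\colon g\le\alpha\nu_\gamma\text{ for some }\alpha\in\R\}.
\]
Then $\cH_{\nu_\gamma}=\G_{\cP_{\nu_\gamma}}$. Consequently,
\[
\cH_{\nu_\gamma}=\G_{\Gamma^{-1}(\gamma)}
\]
whenever $\Gamma^{-1}(\gamma)=\cP_{\nu_\gamma}$, in particular if $\Q=\DY$.
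\end{theorem}

In both theorems the closure may equally be taken in the supremum norm. Together they immediately give the equivalence of the two kinds of evaluation.

\begin{corollary}[Calibration and Scaled Regret Agree]
Under the hypotheses of both theorems, $\cH_{\ell_\gamma}=\cH_{\nu_\gamma}$ whenever $\cP_{\ell_\gamma}=\cP_{\nu_\gamma}$, in particular if $\Q=\DY$ and $\ell$ is strictly consistent.
\end{corollary}

For calibration gambles the closure is often superfluous.

\begin{proposition}[Exact Domination]
\label{prop:finite}
If $\Y$ is finite, or if $\nu_\gamma$ takes both positive and negative values, then every $g\in\G_{\cP_{\nu_\gamma}}$ satisfies $g\le\alpha\nu_\gamma$ for some $\alpha\in\R$.
\end{proposition}

\subsection{One Constraint Can Be Traded for One Stake}
We repeat the warm-up with distributions in place of outcomes.

\begin{lemma}[Removing a Constraint]
\label{lem:stake}
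Let $\cR\subseteq\DY$ be convex, and let $h$ be a gamble with $\E_\psi[h]<0$ for some $\psi\in\cR$. If $f$ is available for $\cR[h]$, then $f-\alpha h$ is available for $\cR$, where
\begin{equation}
\label{eq:stake}
\alpha\coloneqq\inf\left\{\frac{\E_\psi[f]}{\E_\psi[h]}\colon\psi\in\cR,\ \E_\psi[h]<0\right\}\in[0,\infty).
\end{equation}
\end{lemma}
\begin{proof}
Each $\psi$ in \eqref{eq:stake} lies in $\cR[h]$, so the ratios are non-negative and $0\le\alpha<\infty$. Let $\phi\in\cR$. We need $\E_\phi[f]\le\alpha\E_\phi[h]$. This holds by hypothesis if $\E_\phi[h]=0$, and by the definition of $\alpha$ if $\E_\phi[h]<0$.

If $\E_\phi[h]>0$, take any $\psi$ as in \eqref{eq:stake} and mix $\phi$ and $\psi$ with weights proportional to $1/\E_\phi[h]$ and $-1/\E_\psi[h]$. The mixture lies in $\cR$ and gives $h$ expectation zero. Hence it gives $f$ non-positive expectation, that is,
\[
\frac{\E_\phi[f]}{\E_\phi[h]}\le\frac{\E_\psi[f]}{\E_\psi[h]}.
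\]
Taking the infimum over $\psi$ finishes the proof.
\end{proof}

\subsection{Finitely Many Relaxed Constraints Suffice}
Throughout, an empty sum is zero.

\begin{proposition}[Domination up to a Constant]
\label{prop:dom}
Let $\Q\subseteq\DY$ be closed and convex, and let $A\subseteq\CY$ satisfy $\Q[A]\ne\emptyset$. If $g$ is available for $\Q[A]$ and $\epsilon>0$, then there are $h_1,\dots,h_m\in A$ and $\alpha_1,\dots,\alpha_m\ge0$ such that $g-\epsilon-\sum_i\alpha_ih_i$ is available for $\Q$.
\end{proposition}
\begin{proof}
The set $\{\phi\in\Q\colon\E_\phi[g]\ge\epsilon\}$ is compact by Fact~\ref{fact:compact}. It misses $\Q[A]$, so it is covered by the open sets $\{\phi\colon\E_\phi[h]>s\}$ with $h\in A$ and $s>0$. Take a finite subcover, given by $(h_1,s_1),\dots,(h_m,s_m)$, and put
\[
\cR_0\coloneqq\Q,\qquad\cR_j\coloneqq\cR_{j-1}[h_j-s_j]\quad(j=1,\dots,m).
\]
Then $g-\epsilon$ is available for $\cR_m$. Every $\cR_j$ is convex and contains the non-empty set $\Q[A]$, on which each $h_i-s_i$ has negative expectation. So Lemma~\ref{lem:stake} takes us from $\cR_j$ to $\cR_{j-1}$ for $j=m,\dots,1$, and yields $\alpha_m,\dots,\alpha_1\ge0$ such that
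\[
g-\epsilon-\sum_i\alpha_i(h_i-s_i)
\]
is available for $\Q$. Subtracting the constant $\sum_i\alpha_is_i\ge0$ preserves availability.
\end{proof}

\subsection{Proof of the Characterizations}
\begin{proof}[Proof of Theorems~\ref{thm:elicit} and~\ref{thm:ident}]
Let $\F(A)$ be the set of gambles lying below a finite non-negative combination of elements of $A$. If $\DY[A]\ne\emptyset$, then
\begin{equation}
\label{eq:closure}
\G_{\DY[A]}=\cl\F(A).
\end{equation}
Indeed, the left-hand side contains $\F(A)$ and is an intersection of weakly closed half-spaces. Conversely, let $g$ belong to it. Proposition~\ref{prop:dom} on the domain $\DY$, evaluated at Dirac distributions, gives $g-\epsilon\in\F(A)$ for all $\epsilon>0$. As $\epsilon\to0$, these gambles converge to $g$ uniformly, hence weakly.

The choice $A=\{\nu_\gamma,-\nu_\gamma\}$ gives $\G_{\cP_{\nu_\gamma}}=\cH_{\nu_\gamma}$. The choice $A=\cL_\gamma$ gives $\G_{\cP_{\ell_\gamma}}=\cH_{\ell_\gamma}$, because for $\alpha_i\ge0$ and $\beta\coloneqq\sum_i\alpha_i$ there is a $c\in\V$ with
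\begin{equation}
\label{eq:merge}
\sum_i\alpha_i(\ell_\gamma-\ell_{c_i})\le\beta(\ell_\gamma-\ell_c).
\end{equation}
This is trivial if $\beta=0$. Otherwise it says that $\sum_i(\alpha_i/\beta)\ell_{c_i}$ lies in the superprediction set, which is convex.

The statements about $\Gamma^{-1}(\gamma)$ follow. A set of distributions has the same available gambles as its closed convex hull, since each $\DY[g]$ is closed and convex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Dirac distributions show that $g\le0$ wherever $\nu_\gamma=0$. If $\nu_\gamma(z)<0<\nu_\gamma(y)$, the distribution on $\{y,z\}$ under which $\nu_\gamma$ has mean zero shows that $g(y)/\nu_\gamma(y)\le g(z)/\nu_\gamma(z)$. By assumption, these two families of ratios are both finite or both non-empty. So some real $\alpha$ bounds the first from above and the second from below, and then $g\le\alpha\nu_\gamma$.
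\end{proof}

\section{The Condition on the Level Set Is Necessary}
\label{sec:scope}
The proof of the main results is complete. We now show that the conditions on $\Gamma^{-1}(\gamma)$ in Theorems~\ref{thm:elicit} and~\ref{thm:ident} give nothing away.

\begin{example}[A Restricted Domain]
\label{ex:domain}
Let $\Y=\{0,1,2\}$, let $\Q$ consist of the distributions on $\{0,2\}$, and let $\Gamma$ be the mean with $\V=[0,2]$. Take $\nu_c(y)=y-c$ and $\ell_c(y)=(y-c)^2$. The superprediction set is convex because $\ell_c(y)$ is convex in $c$. For $\gamma=1$, the indicator of the outcome $1$ is available for $\Gamma^{-1}(\gamma)$. However, all calibration gambles and scaled regret gambles are non-positive at $y=1$, and this passes to the closure. So the indicator lies in neither $\cH_{\nu_\gamma}$ nor $\cH_{\ell_\gamma}$.
\end{example}

\begin{example}[A Non-Strict Scoring Function]
\label{ex:strict}
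Let $\Gamma$ be the mean on $\Q=\Delta(\{0,1\})$ and let $\gamma=1/2$. The scoring function $\ell\equiv0$ is consistent and has a convex superprediction set. The set $\cH_{\ell_\gamma}$ consists of the non-positive gambles, so it misses the available gamble $y\mapsto y-1/2$.
\end{example}

\begin{proposition}[Exact Scope]
\label{prop:scope}
In Theorem~\ref{thm:elicit}, $\cH_{\ell_\gamma}=\G_{\Gamma^{-1}(\gamma)}$ holds only if $\cco\Gamma^{-1}(\gamma)=\cP_{\ell_\gamma}$. In Theorem~\ref{thm:ident}, $\cH_{\nu_\gamma}=\G_{\Gamma^{-1}(\gamma)}$ holds only if $\Gamma^{-1}(\gamma)=\cP_{\nu_\gamma}$.
\end{proposition}
\begin{proof}
If the identity holds, then $\cco\Gamma^{-1}(\gamma)$ has the same available gambles as $\cP_{\ell_\gamma}$ (respectively $\cP_{\nu_\gamma}$). A non-empty, closed, convex set is determined by its available gambles (Theorem~\ref{thm:offers}). In the identifiable case, $\Gamma^{-1}(\gamma)=\Q[\nu_\gamma,-\nu_\gamma]$ is already closed and convex.
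\end{proof}

On a restricted domain, the remedy is to compare gambles by their expectations on $\Q$.

\begin{corollary}[Arbitrary Domains]
\label{cor:domain}
Let $\ell$ be strictly consistent for $\Gamma\colon\Q\to2^\V$ with convex superprediction set. A gamble $g$ is available for $\Gamma^{-1}(\gamma)$ if and only if for every $\epsilon>0$ there are $\beta\ge0$ and $c\in\V$ with
\[
\E_\phi[g]\le\epsilon+\E_\phi[\beta(\ell_\gamma-\ell_c)]\qquad\text{for all }\phi\in\Q.
\]
If instead $\Gamma$ has an identification function $\nu$, the same holds with $\alpha\nu_\gamma$, $\alpha\in\R$, in place of $\beta(\ell_\gamma-\ell_c)$.
\end{corollary}
\begin{proof}
The level set equals $\Q[\cL_\gamma]$ (respectively $\Q[\nu_\gamma,-\nu_\gamma]$). Necessity follows from Proposition~\ref{prop:dom} and \eqref{eq:merge}. For sufficiency, take $\phi$ in the level set and let $\epsilon\to0$.
\end{proof}

\section{Related Work}
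\label{sec:related}
We discuss earlier proofs of such characterizations first, and then the sources of our method.

\subsection{Characterizing Fair Bets}

\paragraph{Polar duality.}
The characterizations, their finite-outcome version and Theorem~\ref{thm:offers} are due to \citet{derr2024}. Dualities between sets of distributions and cones of gambles are classical in imprecise and game-theoretic probability \citep{walley1991,shafer2019}. The closest later result is \citet[Theorem 2.2]{larsson2025}, an analogue of \eqref{eq:closure} for measurable constraints and the quasi-sure order. Its proof computes a polar and applies the bipolar theorem, and it can be adapted to continuous gambles. That route needs no compactness, so it covers outcome sets which ours does not. It gives weak approximation; uniform approximation would follow from the Riesz representation of the dual of $\CY$ and Mazur's theorem. Our proof uses Fact~\ref{fact:compact}, writes out the duality step in full, and reaches uniform approximation directly.

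\paragraph{Finitely many constraints.}
The two-point argument for a bounded mean appears in \citet{clerico2024coin}, and Proposition~\ref{prop:finite} is that argument for a general identification function. Exact domination under finitely many constraints is studied by \citet{clerico2024constrained} and \citet[Theorem 3.1]{larsson2025}. \citet{clerico2026} treats finite-dimensional statistics by hyperplane separation. These results do not directly cover Theorem~\ref{thm:elicit}, where the regret gambles may span an infinite-dimensional space.

\subsection{Elementary Approaches to Duality}

\paragraph{One multiplier.}
Lemma~\ref{lem:stake} is the Lagrange multiplier rule for one affine constraint under the condition of \citet{slater1950}. Pairing a positive with a negative coefficient is the basic step of Fourier--Motzkin elimination, which \citet{voorneveld2024} uses to prove the finite minimax theorem. Placing a number between a supremum and an infimum is also the familiar one-dimensional step in the proof of the Hahn--Banach theorem.

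\paragraph{Compactness and induction.}
Reducing to finitely many functions and treating them one by one is the pattern of the minimax proofs of \citet{kneser1952} and \citet{komiya1988}. Proposition~\ref{prop:dom} could be deduced from their theorems and is not new as a statement. By placing the slacks $s_i$ in the open cover, we keep the inductive step free of topology.

\section{Conclusion}
The dominating gamble can be built by choosing finitely many relaxed constraints and computing one stake for each from \eqref{eq:stake}. From this viewpoint, the regret theorem is the calibration argument of the warm-up applied finitely many times. Convexity of the superprediction set serves only to merge the resulting bets into one.

\subsection{Future Work}
The finite subcover gives no bound on the total stake $\beta$. How fast must $\beta$ grow as $\epsilon\to0$ for a given scoring function? An answer would quantify what a gambler with a limited budget loses by playing regret gambles instead of calibration gambles.

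\appendix
\section{Credal Sets and Offers Determine Each Other}
\label{app:offers}
Nothing in this appendix is used in Section~\ref{sec:char}. A \emph{credal set} is a non-empty, closed, convex subset of $\DY$. An \emph{offer} is a weakly closed convex cone in $\CY$ which contains all non-positive gambles and no gamble with positive infimum.

\begin{theorem}[Correspondence of Credal Sets and Offers]
\label{thm:offers}
The maps $\cP\mapsto\G_\cP$ and $\G\mapsto\DY[\G]$ are mutually inverse bijections between credal sets and offers.\footnote{\citet{derr2024} write these maps as $(\R_{\ge0}\cP)^\circ$ and $\G^\circ\cap\DY$. The notations agree, because a linear functional is at most $1$ on a cone exactly if it is at most $0$ there.}
\end{theorem}

We need the counterpart of Proposition~\ref{prop:dom} for constraints that cannot be met.

\begin{lemma}[Unsatisfiable Constraints]
\label{lem:empty}
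Let $\Q$ be credal and $\Q[A]=\emptyset$. Then $\epsilon-k$ is available for $\Q$ for some $\epsilon>0$ and some finite non-negative combination $k$ of elements of $A$.
\end{lemma}
\begin{proof}
By compactness, $\Q[B]=\emptyset$ for some finite $B\subseteq A$. Take $B$ minimal. It is non-empty since $\Q$ is, so pick $h\in B$. On the non-empty compact set $\Q[B\setminus\{h\}]$ the expectation of $h$ is positive, hence at least $2\epsilon$ for some $\epsilon>0$. Apply Proposition~\ref{prop:dom} to the constraints $B\setminus\{h\}$ and the gamble $g=2\epsilon-h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offers}]
Let $\G$ be an offer. The set $\DY[\G]$ is closed and convex. It is non-empty, since otherwise Lemma~\ref{lem:empty} gives $k\in\G$ with $k\ge\epsilon>0$. By the definition of an offer, $\cl\F(\G)=\G$. So \eqref{eq:closure} gives $\G_{\DY[\G]}=\G$.

Let $\cP$ be credal. Directly from the definitions, $\G_\cP$ is an offer and $\cP\subseteq\DY[\G_\cP]$. Let $\psi\in\DY\setminus\cP$ and $A\coloneqq\{h\in\CY\colon\E_\psi[h]=0\}$. A distribution on $\Y$ is determined by the expectations of continuous functions, so $\DY[A]=\{\psi\}$ and $\cP[A]=\emptyset$. Lemma~\ref{lem:empty} gives a gamble $\epsilon-k\in\G_\cP$ with $\E_\psi[\epsilon-k]=\epsilon>0$. Thus $\psi\notin\DY[\G_\cP]$, which proves $\DY[\G_\cP]=\cP$.
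\end{proof}

\end{document}
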